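\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\1}{\mathbf 1}
\newcommand{\softmax}{\operatorname{softmax}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\cR}{\mathcal R}
\newcommand{\cF}{\mathcal F}
\newcommand{\cH}{\mathcal H}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{A First-Order Proof of Constant Gain\\ for Large State-Transition Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A state-transition model predicts the next of $V$ tokens from the current one through two learned embeddings of dimension $d$. Choi, Wang and Huang proved that, for $d=\Omega(\sqrt V)$, perturbed gradient descent with weight decay reaches a relative prediction gain above $7/8$ in polynomial time and keeps it until training ends. We give a short, self-contained proof of this theorem that uses neither the Hessian of the objective nor a saddle-escape theorem. The main observation is that a small gradient forces every predicted probability to be $O(1/V)$. A nearly critical point therefore uses only a bounded number of embedding directions. In each unused direction the noise follows a scalar recursion, which is unstable unless the point is nearly optimal. The same argument gives a stronger statement: $d$ only has to exceed a constant independent of $V$, and the objective comes within $V^{-1/3}$ of its global minimum.
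\end{abstract}

\section{Introduction}

Language models represent each of $V$ tokens by vectors whose dimension $d$ is far below $V$. With a context of one token, these vectors are the whole model: token $j$ follows token $i$ with probability proportional to $\exp(\phi_i^\top\psi_j)$. The main theorem of \citet[Theorem~4.1]{choi} says that this nonconvex model can be trained from a Gaussian start. If the true logits are bounded and have fixed rank, and $d\ge C\sqrt V$, then perturbed gradient descent closes more than $7/8$ of the gap between uniform and optimal prediction, at every iterate of a long final window.

Their proof is a second-order one. It constructs a direction of negative curvature at every nearly critical point of low gain, extends the objective to a globally smooth function, and applies the saddle-escape theory of \citet{jin} on each of $d$ blocks of iterations. We ask whether this machinery is needed.
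\begin{center}
\emph{Does the formula for the gradient already explain why training succeeds?}
\end{center}
It does, and we obtain the following.

\begin{itemize}[leftmargin=*]
\item \textbf{An elementary proof of the full theorem.} Beyond linear algebra and calculus, we use only Hoeffding's lemma and basic properties of Gaussian variables. In particular, escape from saddle points is proved here and is not quoted.
\item \textbf{Constant embedding dimension.} With no extra work, the condition $d\ge C\sqrt V$ becomes $d\ge d_0$, the failure probability $e^{-cd}$ becomes $V^{-d/6}$, and all late iterates are nearly global minimizers.
\item \textbf{Proof technique.} We pair each row of the gradient with the corresponding embedding. At a nearly critical point this bounds every embedding by a constant, and hence bounds the approximate rank. We also take the noise so small that the objective is almost monotone over the entire run, so one good iterate controls all later ones.
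\end{itemize}
Our subject is the untied model. We do not treat the extensions to tied embeddings in Section~5 of \citet{choi}.

\section{Related Work}

\paragraph{Low-rank factorized optimization.}
A rank-deficient local minimizer of a factorized convex problem is globally optimal \citep{burer,bach,journee}. This principle guides our proof, although we invoke no theorem about it. \citet{bhojanapalli} develop an approximate version for penalized semidefinite programs, where rank deficiency comes from a random perturbation of the cost. Lemma~\ref{lem:certificate} is the standard optimality certificate of this literature. For least squares under restricted isometry, \citet{mcrae} bounds the rank of a nuclear-norm-regularized minimizer by counting large singular values of the loss gradient, and Lemma~\ref{lem:unused} uses a count of that kind. The estimate that makes the count available at every nearly critical point of the softmax model, Lemma~\ref{lem:bounded}, is new to our knowledge.

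\paragraph{Perturbations.}
\citet{ge} compare noisy gradient descent near a saddle with its linearization, and \citet{xu} and \citet{daneshmand} view it as a power iteration. That a trajectory either lowers the objective or stays in place is the ``improve or localize'' principle used by \citet{jin}. The pathwise descent inequality \eqref{eq:descent} is also known; see, for example, \citet{qin}. We borrow these ideas. In an unused embedding direction they reduce to a scalar calculation along a single trajectory.

\paragraph{State-transition models.}
The only earlier proof of the theorem that we know is that of \citet{choi}. We keep two of its ideas: weight decay confines the trajectory, and shrinking the true logits produces a strict margin (their Lemma~B.2). Table~\ref{tab:comparison} shows what is replaced.

\begin{table}[h]
\centering\small
\caption{Tools used by the two proofs.}
\label{tab:comparison}
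\medskip
\begin{tabular}{@{}p{0.15\linewidth}p{0.47\linewidth}p{0.31\linewidth}@{}}
\toprule
Task & \citet{choi} & This paper\\
\midrule
Localization & Smooth extension and an auxiliary trajectory & One descent inequality\\
Comparator & L\"owner--John factorization with bounded rows & Singular value decomposition\\
Landscape & Hessian trace bound and packing with random signs & Two inner products and a count\\
Escape & Saddle-escape theorem of \citet{jin} & One scalar recursion\\
Final window & Descent concentration and induction over $d$ blocks & The same descent inequality\\
\bottomrule
\end{tabular}
\end{table}

\section{Problem Setup}
\label{sec:setup}

The setting is that of \citet{choi}. We write $\|\cdot\|$ for the Euclidean or Frobenius norm and $\|\cdot\|_\op$ for the operator norm. The embeddings $E,U\in\R^{V\times d}$ have rows $\phi_i$ and $\psi_j$, and we stack them as $\Theta=\binom EU\in\R^{2V\times d}$. The prediction is $P=\softmax(EU^\top)$, computed row by row. The target is a positive row-stochastic matrix $Q$. The rows of $P$ and $Q$ are $p_i$ and $q_i$, and the risk and the Bayes risk are
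\[
 \cR(\Theta)=-\frac1V\sum_{i,j}q_{ij}\log p_{ij},\qquad
 \cH=-\frac1V\sum_{i,j}q_{ij}\log q_{ij}.
\]

\begin{definition}[Relative prediction gain]
The gain of $\Theta$ is $g(\Theta)=1-\dfrac{\cR(\Theta)-\cH}{\log V-\cH}$.
\end{definition}

\paragraph{Ground-truth class.}
Let $Z^\star$ be the unique matrix with zero row sums such that $Q=\softmax(Z^\star)$. We say that $Q\in\mathcal Q_{r,B,\Delta_0}$ if
\[
 \rank Z^\star\le r,\qquad \max_{i,j}|z^\star_{ij}|\le B,\qquad \log V-\cH\ge\Delta_0 .
\]
All constants, including those in $O(\cdot)$, depend only on the positive parameters $r,B,\Delta_0$.

\paragraph{Training algorithm.}
The objective is
\[
 \cF(\Theta)=\cR(\Theta)+\frac\lambda2\|\Theta\|^2,\qquad
 \lambda=\frac\mu V,\qquad \mu=\frac{\Delta_0}{8B\sqrt r}.
\]
It is coercive, and we call its minimum $\cF^*$. Training runs
\begin{equation}
 \Theta_{t+1}=\Theta_t-h\bigl(\nabla\cF(\Theta_t)+\xi_t\bigr),\qquad 0\le t<T.
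 \label{eq:update}
\end{equation}
The entries of $\Theta_0$ are $\mathcal N(0,1/d)$, those of each $\xi_t$ are $\mathcal N(0,\sigma^2/(2Vd))$, and all of them are independent.

\paragraph{Technical challenges.}
There are two obstacles. (i) A bound on the objective controls only the total norm of $\Theta$, so individual embeddings may be long and rows of $P$ may be nearly deterministic. (ii) The noise has to be strong enough to dislodge the iterates from a saddle, yet weak enough to preserve the progress already made.

\section{Training Gain of the Untied Model}
\label{sec:main}

We prove the theorem in the following form, with one explicit schedule for every embedding dimension.

\begin{theorem}[Constant gain at constant dimension]
\label{thm:main}
Given $r,B,\Delta_0$, there are constants $d_0,V_0$ with the following property. Let $V\ge V_0$, $Q\in\mathcal Q_{r,B,\Delta_0}$ and $d_0\le d\le V$, and run \eqref{eq:update} with
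\[
 \lambda=\frac{\Delta_0}{8B\sqrt r\,V},\qquad h=\frac1V,\qquad T=V^{21},\qquad \sigma=\frac1{\sqrt T}.
\]
Then, with probability at least $1-V^{-d/6}$,
\[
 \cF(\Theta_t)\le\cF^*+V^{-1/3}\quad\text{and}\quad g(\Theta_t)>\frac78
 \qquad\text{for all integers }t\in[T/V,T].
\]
\end{theorem}

Theorem~4.1 of \citet{choi} asserts, for the same $\lambda$, large $V$ and $\max\{2r,C\sqrt V\}\le d<V-1$, that some polynomially bounded $h^{-1},\sigma^{-1},T$ give gain above $7/8$ on $[T/d,T]$ with probability at least $1-e^{-cd}$. This follows with $C=d_0$ and $c=1$, because $T/d\ge T/V$ and $V^{-d/6}\le e^{-d}$ for $V\ge e^6$. For a horizon divisible by $d$, as in their appendix, stop the run at step $dV^{20}$.

Our $d_0$ is doubly exponential in $B$, whereas the constant $C$ produced by their proof is polynomial in the parameters. The improvement in dimension is therefore an asymptotic one.

\subsection{Proof Overview}

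The argument revolves around one symmetric matrix. The gradient of the risk with respect to the logits $EU^\top$ is $(P-Q)/V$, so the chain rule gives
\begin{equation}
 \nabla\cF(\Theta)=S(\Theta)\,\Theta,\qquad
 S(\Theta)=\frac1V\begin{pmatrix}\mu I&P-Q\\(P-Q)^\top&\mu I\end{pmatrix}.
 \label{eq:S}
\end{equation}
By convexity in the logits, $\Theta$ is nearly optimal if its gradient is small and $S(\Theta)$ is nearly positive semidefinite. We find one early iterate with both properties. The details are in Appendices~\ref{app:setup} and~\ref{app:proof}.

\paragraph{Step 1: Find a quiet interval.}
The noise can raise the objective by at most $Th\sigma^2=1/V$ over the whole run. The squared gradients then have sum at most $V^2$, so on some early interval of $V^3$ steps the iterates barely move.

\paragraph{Step 2: Find unused embedding directions.}
At the start of this interval the gradient is small. We show that this implies $\|P-Q\|=O(1)$, so all but $O(1)$ eigenvalues of $S$ exceed $\lambda/2$. Since $S\Theta\approx0$, there are $d-O(1)$ orthonormal vectors $w$ with $\Theta w\approx0$.

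\paragraph{Step 3: Convert quietness into gain.}
Suppose that $S$ has an eigenvector $v$ with a noticeably negative eigenvalue. Each step multiplies $v^\top\Theta_tw$ by a fixed factor above one and adds Gaussian noise. The error in this description is a product of two small quantities, the change in $S$ and $\Theta_tw$, and it is too small to cancel the noise. The interval would then almost certainly not be quiet. So its first iterate is nearly optimal, and by Step~1 so is every later one.

\section{Conclusion}

The constant-gain theorem follows from the identity $\nabla\cF=S\Theta$ and from the fact that nearly critical points make predictions of order $1/V$. That fact also removes the dependence of the embedding dimension on the vocabulary size. It remains to determine how $d_0$ should depend on $B$, and whether a similar argument covers tied embeddings, for which \citet{choi} allow $\lambda V$ to tend to zero.

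\appendix

\section{Setup for the Proof}
\label{app:setup}

\paragraph{Notation.}
From now on $V$ exceeds a sufficiently large constant, $d\le V$, and $h,T,\sigma$ are as in Theorem~\ref{thm:main}. We put $S_t=S(\Theta_t)$, $G_t=\nabla\cF(\Theta_t)=S_t\Theta_t$, and $L=V^3$.

\paragraph{Two bounds on $S$.}
The eigenvalues of $S(\Theta)$ are $(\mu\pm\tau)/V$, where $\tau$ runs over the singular values of $P-Q$. Each row of $P-Q$ has squared norm at most $2$, so for every $\Theta$,
\begin{equation}
 \|S(\Theta)\|_\op\le\frac{\mu+\sqrt{2V}}V\le\frac2{\sqrt V}.
 \label{eq:Sbound}
\end{equation}
The softmax is the gradient of the convex function $\log\sum_je^{z_j}$. Its Jacobian $\operatorname{diag}(p)-pp^\top$ lies between $0$ and $I$, so it is monotone and $1$-Lipschitz. For $\Theta,\Theta'$ in the ball $\mathcal B=\{\|\Theta\|\le V/2\}$, it follows that
\begin{equation}
 \|S(\Theta)-S(\Theta')\|_\op\le\frac1V\|EU^\top-E'U'^\top\|\le\|\Theta-\Theta'\|.
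 \label{eq:Slip}
\end{equation}
By \eqref{eq:S}--\eqref{eq:Slip}, the gradient of $\cF$ is Lipschitz on $\mathcal B$ with constant $2/\sqrt V+V/2\le1/h$.

\section{Proof of Theorem~\ref{thm:main}}
\label{app:proof}

\subsection{Step 1: Find a Quiet Interval}

Let $\mathcal A$ be the event that $\|\Theta_0\|^2\le4V$ and $\|\xi_t\|^2\le2\sigma^2$ for all $t<T$. Each of these conditions says that a $\chi^2_{2Vd}$ variable $X$ is at most $4Vd$. Since $\mathbb Ee^{X/4}=2^{Vd}$, Markov's inequality gives
\begin{equation}
 \Pr(\mathcal A^c)\le(T+1)(2/e)^{Vd}.
 \label{eq:A}
\end{equation}
Call a time $s\le T/V$ \emph{quiet} if
\[
 \|G_s\|\le V^{-15/2}\qquad\text{and}\qquad\|\Theta_{s+n}-\Theta_s\|\le2V^{-7}\quad\text{for }0\le n\le L.
\]

\begin{lemma}[Almost monotone descent]
\label{lem:descent}
On $\mathcal A$, all iterates lie in $\mathcal B$, we have $\cF(\Theta_t)\le\cF(\Theta_s)+1/V$ whenever $s\le t\le T$, and there is a quiet time.
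\end{lemma}

\begin{proof}
If $\Theta_t,\Theta_{t+1}\in\mathcal B$, the Lipschitz bound on the gradient gives
\begin{equation}
 \cF(\Theta_{t+1})-\cF(\Theta_t)
 \le-h\langle G_t,G_t+\xi_t\rangle+\frac h2\|G_t+\xi_t\|^2
 \le-\frac h2\|G_t\|^2+h\sigma^2.
 \label{eq:descent}
\end{equation}
The terms $h\sigma^2$ add up to $1/V$ over the run. Integrating the gradient from $0$ to $\Theta_0$ and using \eqref{eq:Sbound}, we get $\cF(\Theta_0)\le\log V+\|\Theta_0\|^2/\sqrt V\le5\sqrt V-1$.

Suppose that \eqref{eq:descent} holds at all steps before $t$. Then $\frac\lambda2\|\Theta_t\|^2\le\cF(\Theta_t)\le5\sqrt V$, so $\|\Theta_t\|=O(V^{3/4})$. By \eqref{eq:Sbound}, the next step has length at most $1$. Thus $\Theta_t,\Theta_{t+1}\in\mathcal B$, and \eqref{eq:descent} holds at step $t$ too. It therefore holds for all $t<T$, which proves the first two claims.

Summing \eqref{eq:descent} gives $\sum_{t<T}\|G_t\|^2\le10\sqrt V/h\le V^2$. Cut the first $T/V=V^{20}$ steps into $V^{17}$ intervals of length $L$. On one of them, say $[s,s+L)$, the squared gradients sum to at most $V^{-15}$. By Cauchy--Schwarz, these $L$ steps have total length at most $h(\sqrt{LV^{-15}}+2L\sigma)\le2V^{-7}$. Hence $s$ is quiet.
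\end{proof}

\subsection{Step 2: Find Unused Embedding Directions}

The next lemma is the central estimate. At nearly critical points, it improves the trivial bound $\|P-Q\|\le\sqrt{2V}$ to a constant. Define
\[
 a=\max\Bigl\{1,\frac{1+2B}\mu\Bigr\},\qquad b=\frac{1+ae^B}\mu,\qquad K=e^{ab+B},\qquad k=\Bigl\lceil\frac{4K^2}{\mu^2}\Bigr\rceil.
\]

\begin{lemma}[A small gradient forces flat predictions]
\label{lem:bounded}
If $\|\nabla\cF(\Theta)\|\le1/V$, then all entries of $P$ and $Q$ lie in $[0,K/V]$. In particular, $\|P-Q\|\le K$.
\end{lemma}

\begin{proof}
By \eqref{eq:S}, the matrices
\[
 M_1=\mu E+(P-Q)U,\qquad M_2=\mu U+(P-Q)^\top E
\]
have norm at most $1$. Let $J=I-\1\1^\top/V$, so that $(P-Q)J=P-Q$. Replacing $U$ by $JU$ leaves $P$ and $M_1$ unchanged and replaces $M_2$ by its projection $JM_2$. We may therefore assume that the rows $z_i$ of $Z=EU^\top$ each sum to zero, as those of $Z^\star$ do. By the AM--GM inequality, all softmax denominators are then at least $V$, and
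\begin{equation}
 p_{ij}\le e^{z_{ij}}/V,\qquad q_{ij}\le e^B/V.
 \label{eq:amgm}
\end{equation}

\textbf{Input embeddings.} Monotonicity of the softmax says that $\langle p_i-q_i,z_i-z_i^\star\rangle\ge0$. Pairing row $i$ of $M_1$ with $\phi_i$ thus gives
\[
 \mu\|\phi_i\|^2\le\|\phi_i\|+\langle q_i-p_i,z_i\rangle
 \le\|\phi_i\|+\langle q_i-p_i,z_i^\star\rangle\le\|\phi_i\|+2B.
\]
Hence $\|\phi_i\|\le a$.

\textbf{Output embeddings.} We have $(q_{ij}-p_{ij})z_{ij}\le e^B|z_{ij}|/V$. For $z_{ij}\ge0$ this follows from the bound on $q_{ij}$ in \eqref{eq:amgm}, and for $z_{ij}<0$ from the bound on $p_{ij}$. Also $|z_{ij}|\le a\|\psi_j\|$. Pairing row $j$ of $M_2$ with $\psi_j$ thus gives
\[
 \mu\|\psi_j\|^2\le\|\psi_j\|+\sum_i(q_{ij}-p_{ij})z_{ij}\le(1+ae^B)\|\psi_j\|.
\]
Hence $\|\psi_j\|\le b$. So $z_{ij}\le ab$, and \eqref{eq:amgm} finishes the proof.
\end{proof}

\begin{lemma}[Unused directions]
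\label{lem:unused}
If $\|\nabla\cF(\Theta)\|\le1/V$, then there is a subspace of $\R^d$ of dimension at least $d-k$ whose unit vectors $w$ satisfy
\[
 \|\Theta w\|\le\frac2\lambda\|\nabla\cF(\Theta)\|,
\]
as well as $v^\top\Theta w=0$ for every eigenvector $v$ of $S(\Theta)$ with a negative eigenvalue.
\end{lemma}

\begin{proof}
Let $\Pi$ be the orthogonal projection onto the span of the eigenvectors of $S=S(\Theta)$ with eigenvalue at most $\lambda/2$. These eigenvalues correspond to the singular values $\tau\ge\mu/2$ of $P-Q$, so $\rank\Pi\le k$ by Lemma~\ref{lem:bounded}. Take the subspace $\ker(\Pi\Theta)$. For a unit vector $w$ in it, $\Theta w$ is a combination of eigenvectors with eigenvalues above $\lambda/2$. It is therefore orthogonal to $v$, and $\frac\lambda2\|\Theta w\|\le\|S\Theta w\|\le\|\nabla\cF(\Theta)\|$.
\end{proof}

\subsection{Step 3: Convert Quietness into Gain}

Set $d_0=\max\{r,\,2k+132\}$ and assume $d\ge d_0$. We first show that $S$ is nearly positive semidefinite at quiet times.

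\begin{lemma}[Unstable points are not quiet]
\label{lem:escape}
Fix $s\le T/V$. Let $\mathcal E_s$ be the event that $\mathcal A$ holds, $s$ is quiet, and $S_s$ has an eigenvalue below $-V^{-3/2}$. Then $\Pr(\mathcal E_s)\le V^{-(d-k)/3}$.
\end{lemma}

\begin{proof}
Condition on $\Theta_0,\xi_0,\dots,\xi_{s-1}$ only, so that the later perturbations keep their Gaussian law. We may assume that $\|G_s\|\le V^{-15/2}$ and that $S_sv=-\gamma v$ for a unit vector $v$ and some $\gamma>V^{-3/2}$, since otherwise $\mathcal E_s$ cannot occur. Fix $d-k$ orthonormal vectors in the subspace that Lemma~\ref{lem:unused} provides at $\Theta_s$.

\textbf{The recursion.} Let $w$ be one of these vectors, and put $y_n=v^\top\Theta_{s+n}w$. Then $y_0=0$, and \eqref{eq:update} gives the exact identity
\[
 y_{n+1}=(1+h\gamma)y_n-h\bigl(v^\top\xi_{s+n}w+\varepsilon_n\bigr),
 \qquad \varepsilon_n=v^\top(S_{s+n}-S_s)\,\Theta_{s+n}w.
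\]
With $\alpha_n=(1+h\gamma)^{L-1-n}$ for $0\le n<L$, its solution is
\begin{equation}
 y_L=-h\sum_{n<L}\alpha_n\bigl(v^\top\xi_{s+n}w+\varepsilon_n\bigr).
 \label{eq:solution}
\end{equation}
Since $h\gamma>V^{-5/2}$ and $L=V^3$, we have $\|\alpha\|\ge\alpha_0\ge e^{\sqrt V/2}$.

\textbf{Quietness requires the noise to cancel.} On $\mathcal E_s$ the iterates lie in $\mathcal B$. For $n\le L$, quietness, \eqref{eq:Slip} and Lemma~\ref{lem:unused} give
\[
 \|S_{s+n}-S_s\|_\op\le2V^{-7},\qquad
 \|\Theta_{s+n}w\|\le\frac2\lambda V^{-15/2}+2V^{-7}=O(V^{-13/2}).
\]
Thus $|\varepsilon_n|=O(V^{-27/2})$ and $|y_L|\le1$. Define $N_w=\|\alpha\|^{-1}\sum_{n<L}\alpha_n\,v^\top\xi_{s+n}w$. By \eqref{eq:solution} and Cauchy--Schwarz, there is a constant $C_1$ such that $\mathcal E_s$ implies
\begin{equation}
 |N_w|\le\frac{|y_L|}{h\|\alpha\|}+\sqrt L\,\max_{n<L}|\varepsilon_n|\le C_1V^{-12}
 \label{eq:smallball}
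\end{equation}
for each of the $d-k$ vectors $w$.

\textbf{Cancellation is unlikely.} The matrices $vw^\top$ are orthonormal, so the $N_w$ are independent $\mathcal N(0,\sigma^2/(2Vd))$ variables. Their density is at most $V/\sigma=V^{23/2}$. All of them satisfy $|N_w|\le C_1V^{-12}$ with probability at most $(2C_1V^{-1/2})^{d-k}\le V^{-(d-k)/3}$. By \eqref{eq:smallball}, this bounds the probability of $\mathcal E_s$.
\end{proof}

Two short deterministic facts turn this spectral information into gain.

\begin{lemma}[Optimality certificate]
\label{lem:certificate}
If $S(\Theta)\succeq-\gamma I$ with $\gamma\ge0$, then
\[
 \cF(\Theta)\le\cF^*+\frac12\|\Theta\|\,\|\nabla\cF(\Theta)\|+\frac{\gamma\log V}\lambda.
\]
\end{lemma}

\begin{proof}
Let $S=S(\Theta)$ and let $\Theta'$ minimize $\cF$, so that $\frac\lambda2\|\Theta'\|^2\le\cF(0)=\log V$. Convexity in the logits gives $\cR(\Theta)-\cR(\Theta')\le\frac1V\langle P-Q,EU^\top-E'U'^\top\rangle$. Adding the penalties, we obtain
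\[
 \cF(\Theta)-\cF^*\le\frac12\langle\Theta,S\Theta\rangle-\frac12\langle\Theta',S\Theta'\rangle
 \le\frac12\|\Theta\|\,\|\nabla\cF(\Theta)\|+\frac\gamma2\|\Theta'\|^2.\qedhere
\]
\end{proof}

\begin{lemma}[Margin at the minimum]
\label{lem:margin}
Let $\beta=\min\{1,\Delta_0/(8B^2)\}$. Then $\cF^*\le\cH+\Delta_0/8-\beta\Delta_0/16$.
\end{lemma}

\begin{proof}
Following \citet{choi}, we shrink the true logits. Take a singular value decomposition $(1-\beta)Z^\star=O_1\Sigma O_2^\top$ with $\Sigma$ of size $r\times r$. Let $E=O_1\Sigma^{1/2}$ and $U=O_2\Sigma^{1/2}$, padded with zero columns. Since $\|Z^\star\|\le BV$, the penalty at this point is
\[
 \lambda\tr\Sigma\le\lambda\sqrt r\,(1-\beta)\|Z^\star\|\le(1-\beta)\Delta_0/8.
\]
Its predictions satisfy $p_{ij}\propto q_{ij}e^{-\beta z^\star_{ij}}$. Let $X=z^\star_{ij}$ with $j$ drawn from $q_i$. Hoeffding's lemma states that $\log\mathbb Ee^{u(X-\mathbb EX)}\le u^2B^2/2$ for every real $u$ when $|X|\le B$. Hence
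\[
 \KL(q_i\|p_i)=\log\mathbb Ee^{-\beta(X-\mathbb EX)}\le\beta^2B^2/2\le\beta\Delta_0/16.
\]
The average of the left side over $i$ is $\cR-\cH$. Adding the penalty proves the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By \eqref{eq:A} and Lemma~\ref{lem:escape}, the probability that $\mathcal A$ fails or that some $\mathcal E_s$ occurs is at most
\[
 (T+1)(2/e)^{Vd}+T\,V^{-(d-k)/3}\le V^{22-(d-k)/3}\le V^{-d/6},
\]
where the last step uses $d\ge2k+132$. Suppose that neither happens. Lemma~\ref{lem:descent} supplies a quiet time $s\le T/V$, and $S_s\succeq-V^{-3/2}I$ because $\mathcal E_s$ does not occur. For every $t\in[s,T]$, Lemmas~\ref{lem:descent} and~\ref{lem:certificate} give
\[
 \cF(\Theta_t)\le\cF(\Theta_s)+\frac1V
 \le\cF^*+V^{-13/2}+\frac{\log V}{\mu\sqrt V}+\frac1V
 \le\cF^*+V^{-1/3}.
\]
For large $V$ we have $V^{-1/3}<\beta\Delta_0/16$, so Lemma~\ref{lem:margin} yields
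\[
 \cR(\Theta_t)-\cH\le\cF(\Theta_t)-\cH<\frac{\Delta_0}8\le\frac{\log V-\cH}8.
\]
That is, $g(\Theta_t)>7/8$.
\end{proof}

\end{document}
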